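# Exponential Regret Lower Bounds and Communication Thresholds for Decentralized Multi-Agent Stochastic Shortest Path Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Chavan, Trivedi and Hemachandra proved a regret lower bound of $\Omega(2^{-n}d\sqrt{KB^*/n})$ for decentralized multi-agent stochastic shortest path problems with $n$ agents, $K$ episodes and a linear transition model of dimension $nd$. They asked whether these problems are harder than single-agent ones, and how the amount of communication matters. We answer both questions on their two-node, unit-cost network, when each agent sees only its own position and the team exchanges $C$ bits in total.

With $o(\sqrt K)$ bits, the factor $2^{-n}$ can be replaced by $2^{n/4}$. With $\widetilde O(\sqrt K)$ bits, the centralized rate is attainable. On our instances, the minimax regret is $\sqrt K+\min\{K/(C+1),\sqrt{|\mathcal A|K}\}$ up to factors polynomial in $n$, $d$, the diameter and $\log K$, where $\mathcal A$ is the joint action set. If rare transitions are excluded, the single threshold splits into thresholds at $K^{1/2},K^{1/3},\dots$ bits. With $K^\beta$ bits, the regret then has order $(nd)^{\lfloor1/\beta\rfloor/2}\sqrt K$, up to a logarithmic factor in the dimension.

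## 1 Introduction

In a stochastic shortest path (SSP) problem, a learner must reach a goal at the smallest expected cost. Suppose the transition kernel is linear in an unknown $D$-dimensional parameter. The minimax regret over $K$ episodes is then $\widetilde\Theta(DB^*\sqrt K)$, where $B^*$ is the largest optimal cost-to-go [3, 4].

Trivedi and Hemachandra [2] introduced a decentralized multi-agent version (Dec-MASSP), with $D=nd$. Chavan, Trivedi and Hemachandra [1] gave its first lower bound. That bound decays exponentially in $n$, and its proof applies equally to a central controller. They left open a separation from single-agent learning and the effect of limited communication. We therefore ask:

*How large can the lower bound be made when the agents exchange only $C$ bits?*

There are three obstacles.

(i) **Some feedback is free.** With unit costs, every agent sees when an episode ends. A silent team can treat joint actions as bandit arms and obtain $\sqrt K$ regret. For large $K$, a separation must therefore appear in the coefficient.

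(ii) **The team has the information.** The pooled observations reveal the whole trajectory. We must show that no short interactive conversation extracts what matters, although the conversation also changes the actions and hence the data.

(iii) **Sharing trajectories is not enough.** Estimating values from $C$ shared trajectories gives error $C^{-1/2}$. A matching algorithm must combine them with the free feedback to reach error $C^{-1}$.

Our contributions are as follows.

- **An exponential separation.** With two nodes, at most two actions per agent and $d=2$, every algorithm using fewer than $2^{-n/4}\sqrt K-1$ bits has regret $\Omega(2^{n/4}B^*\sqrt K)$. A central controller has regret $O(nB^*\sqrt K)$ for large $K$.
- **The whole trade-off.** We determine the regret on these instances for every budget, up to polynomial factors. The algorithm works for every feature map, so it also limits how far the lower bound can be raised.
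- **A staircase of thresholds.** When nonzero transition probabilities are bounded away from zero, as in [1], the exponent of the dimension jumps by $1/2$ at each budget $K^{1/m}$, $m\ge2$.

### 1.1 Related work

**Communication in cooperative learning.** In distributed bandits and federated reinforcement learning, each agent sees complete samples, and communication polylogarithmic in $K$ suffices [5, 6]. Here every sample is split among the agents, and polynomially many bits are necessary. Xu, Bi and Chang [7] study tabular teams with asymmetric information and list regret–communication trade-offs as open.

**Learning without states.** Zhuo, Gupta and Nagarajan [8] prove a lower bound exponential in the horizon when only total returns are observed. This is the closest precedent for our exponential bound. In their model nobody observes the states, so the question of sharing them does not arise. Rates of the form $\sqrt{d^mK}$ occur for bandits whose reward is a degree-$m$ polynomial of the action [9]. In our setting the budget determines the effective degree.

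**Communication complexity.** Our staircase lower bound reduces to a theorem of Hadar, Liu, Polyanskiy and Shayevitz [10]. Lemma 3 is a variant of Razborov's corruption bound for set disjointness [11]. Its proof uses the cut-and-paste idea of [12] and the conditioning of [13].

| Reference | Setting | Upper bound | Lower bound |
|---|---|---|---|
| [3, 4] | single agent | $\widetilde O(DB^*\sqrt K)$ | $\Omega(DB^*\sqrt K)$ |
| [1] | any communication | – | $\Omega(2^{-n}d\sqrt{KB^*/n})$ |
| This work | $o(\sqrt K)$ bits | $O(B\sqrt{\lvert\mathcal A\rvert\Lambda K})$ | $\Omega(B\sqrt{\lvert\mathcal A\rvert K})$ |
| This work | $K^\beta$ bits, $\beta>\frac12$ | $O(B\sqrt{D\Lambda K})$ | $\Omega(B\sqrt{DK})$ |
| This work | regular, $\frac1{m+1}<\beta<\frac1m$ | $O_m(B\sqrt{D^m\Lambda K})$ | $\Omega_m(B\sqrt{D^mK})$ |

*Table 1. Rates for large $K$. Here $\Lambda=\ln(2|\mathcal A|)$, and $B$ bounds the expected time to the goal. Our hard instances have $B/2\le B^*\le B$.*

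## 2 Preliminaries and problem formulation

### 2.1 Notations and preliminaries

There are $n$ agents and two nodes, $s$ and $g$. The state space is $\{s,g\}^n$. An episode starts with all agents at $s$ and ends when all are at $g$. Each step costs $1$, so the cost of an episode is its length $T$. The joint action set $\mathcal A=\prod_i\mathcal A_i$ is finite.

We write $D=nd$ and $\Lambda=\ln(2|\mathcal A|)$. The letter $c$ denotes absolute constants, and $\widetilde O$ hides polylogarithmic factors. Entropy $\mathsf H$ and divergence $\mathrm{KL}$ are in nats.

### 2.2 Problem formulation

A feature map $\phi$ with values in $\mathbb R^D$ and a number $B\ge1$ are known.

**Assumption 1.** The kernel is $\mathbb P_\theta(\mathbf s'|\mathbf s,a)=\langle\phi(\mathbf s'|\mathbf s,a),\theta\rangle$, and no agent ever leaves $g$. Repeating any fixed joint action reaches the goal in expected time at most $B$ from every state. One of these constant policies is optimal.

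Let $\Theta$ be the set of parameters satisfying Assumption 1. Let $\Theta^\kappa\subseteq\Theta$ contain the *$\kappa$-regular* ones, for which every transition probability is zero or at least $\kappa>0$. The instances of [1] satisfy Assumption 1 with $B=3n$ and are $2^{-n-1}$-regular.

**Algorithm.** As in [1], an agent acts on its own history and the messages it receives. It observes its own node and actions, the ends of episodes, a shared random seed and a blackboard.

Before any step, agents may write bits on the board interactively. Public information determines whether another bit is written and by whom. At most $C$ bits are written over all $K$ episodes. Private randomness can be included in the seed.

**Performance criteria.** Let $v_\theta(a)$ be the expected episode length under the constant action $a$. The minimax regret is

$$\mathcal R(K,C)=\inf_{\text{algorithms}}\ \sup_{\theta\in\Theta}\Big(\mathbb E_\theta\sum_{e=1}^KT_e-K\min_a v_\theta(a)\Big).$$

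Define $\mathcal R^\kappa(K,C)\le\mathcal R(K,C)$ in the same way using $\Theta^\kappa$.

**Remark 1.** Private positions are necessary for a separation at unit costs. If the global state is public, as in [2], every agent can simulate a central controller without messages.

## 3 Our approach

### 3.1 Construction of hard-to-learn instances

Fix integers $L\ge2$ and $\ell\ge1$, put $k=2^\ell$, and suppose

$$n\ge L(\ell+3)+7,\qquad D\ge Lk+2,\qquad B\ge2L+4. \tag{1}$$

The agents have four roles.

- There are $L\ell$ *drivers*, each with actions "go" and "wait". We write their joint action as $a=(a_1,\dots,a_L)\in[k]^L$. Every other agent has one action, so $|\mathcal A|=k^L$.
- There are two teams of $L+2$ *scouts*. A scout records a bit by leaving or staying at a designated step.
- There are $L+2$ *timers*. Timer $j$ leaves at step $j$, so the state determines the step.
- There is one *anchor*.

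The parameter is $\theta=(1,p,(\theta_{t,j})_{t\in[L],j\in[k]})$, with entries in $[0,1]$, padded with zeros. Apart from timers, agents move only as follows.

1. At step $1$, the drivers who chose "go" leave. Two scouts of the first team record a label $x\in[4]$, and two of the second record $y\in[4]$. Each pair with $x\ne y$ has probability $(1-p)/12$. Each pair with $x=y$ has probability $p/4$.
2. At step $t+1$, for $t\in[L]$, one new scout from each team records a sign. The signs $\alpha_t,\alpha'_t$ have joint probability
$$\tfrac14\big(1+\mathbf 1\{x=y\}\,\theta_{t,a_t}\,\alpha_t\alpha'_t\big).$$
Here $a,x,y$ are read from the current state.
3. Put $w_t=\alpha_t\alpha_t'$ and $z=\prod_tw_t$. At step $L+2$ everyone leaves, except that the anchor stays if $z=-1$. It then leaves with probability $2/B$ at each later step.

States that cannot arise under these rules move directly to the goal. All probabilities are linear in $\theta$, which defines a feature map $\phi_{L,\ell}$.

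**Lemma 1.** Every such $\theta$ satisfies Assumption 1, with $B^*\ge B/2$. Moreover,

$$v_\theta(a)=L+2+\frac B4\big(1-\zeta(a)\big),\qquad \zeta(a):=\mathbb E[z|a]=p\prod_{t=1}^L\theta_{t,a_t}.$$

**Instances.** We use two families, each indexed by a secret $u\in[k]^m$.

- *Rare family:* $m=L$, $p=\Delta$ and $\theta_{t,j}=\mathbf 1\{j=u_t\}$.
- *Regular family:* $1\le m\le L$ and $p=1$. For some $\epsilon\le1/2$, set $\theta_{t,j}=\epsilon\mathbf 1\{j=u_t\}$ for $t\le m$, and $\theta_{t,j}=1$ for $t>m$. Put $\Delta=\epsilon^m$.

In both families, $\zeta(a)=\Delta\,\mathbf 1\{(a_1,\dots,a_m)=u\}$. The second family is $(1/B)$-regular, since $B\ge8$.

### 3.2 Distribution of the private observations

The episode length makes $z$ public. In the proofs we also give both teams the sign $\sigma=\alpha_1\cdots\alpha_m$. Their remaining private data are

$$X=(x,\alpha_2,\dots,\alpha_m),\qquad Y=(y,\alpha'_2,\dots,\alpha'_m).$$

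In the regular family the labels always agree, and we omit them from $X$ and $Y$. Let $\nu$ be uniform on pairs $(X,Y)$ with $x\ne y$ in the rare family, and uniform on all pairs in the regular family.

**Lemma 2.** Given $a$, the sign $\sigma$ is uniform and independent of $(X,Y,z)$. Let $\mu_{a,z}$ be the law of $(X,Y)$ given $a$ and $z$.

(a) In the rare family, $\mu_{a,z}=(1-\lambda)\nu+\lambda\gamma$. Here $\lambda\le2\Delta$, and $\gamma$ has uniform marginals and is supported on $x=y$.

(b) In the regular family with $m\epsilon\le1/10$,
$$\frac{d\mu_{a,z}}{d\nu}=1+\sum_{\emptyset\ne S\subseteq\{2,\dots,m\}}c_S\prod_{t\in S}w_t,\qquad\sum_S|c_S|\le2m\epsilon.$$

**Why should these instances be hard?** A central observer can learn each $u_t$ separately from $w_t$. The public sign $z$ responds only when all $m$ guesses are correct. To use the richer feedback, the teams must detect coincidences of frequency $\Delta$ or correlations of size $\epsilon$. These tasks cost about $1/\Delta$ and $1/\epsilon^2$ bits. At $\Delta\asymp K^{-1/2}$, the costs are $K^{1/2}$ and $K^{1/m}$.

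## 4 Theoretical results

**Theorem 1 (Lower bounds).** Assume (1), and take the feature map $\phi_{L,\ell}$.

(a) For all $K\ge1$ and $C\ge0$,
$$\mathcal R(K,C)\ge2^{-14}B\min\Big\{\frac K{C+1},\sqrt{|\mathcal A|K}\Big\}.$$

(b) Let $\kappa\le1/B$ and $1\le m\le L$. Suppose that $C+1\le K^{1/m}/(128m^2k)$, or that $m=1$ and $K\ge k$. Then
$$\mathcal R^\kappa(K,C)\ge2^{-7}B\sqrt{k^mK}.$$

**Theorem 2 (Upper bounds).** The following hold for every feature map.

(a) We have $\mathcal R(K,0)\le cB\sqrt{|\mathcal A|\Lambda K}$. Also, for some $\Gamma=\widetilde O(nD^{9/2}B^4)$,
$$\mathcal R(K,C)\le cB\sqrt{D\Lambda K}+\Gamma\Big(1+\frac K{C+1}\Big).$$

(b) Fix $\phi$, $B$, $\kappa$, an integer $m\ge1$ and $\beta>1/(m+1)$. Then
$$\limsup_{K\to\infty}\frac{\mathcal R^\kappa(K,K^\beta)}{\sqrt K}\le cB\sqrt{\binom{D+m}{m}\Lambda}.$$

Take $\ell=3$ and $L=\lfloor(n-7)/6\rfloor$. Then $Lk+2\le2n$, $\Lambda\le n$ and $\sqrt{|\mathcal A|}\ge2^{n/4-3}$. The theorems give the separation.

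**Corollary 1 (Threshold at $\sqrt K$ bits).** For all $n\ge19$, $d\ge2$ and $B\ge n$, there is a feature map with the following properties.

1. If $C+1\le2^{-n/4}\sqrt K$, then $\mathcal R(K,C)\ge2^{n/4-17}B\sqrt K$.
2. If $C\ge\Gamma\sqrt K$, then $\mathcal R(K,C)\le cBn\sqrt{dK}+\Gamma$.
3. For all $K\ge8$ and all $C$, the minimax regret equals $\sqrt K+\min\{K/(C+1),\sqrt{|\mathcal A|K}\}$ up to factors polynomial in $n$, $d$, $B$ and $\log K$.

Next fix $L$, let $\ell$ be arbitrary, and take the smallest $n$ and $d\ge2$ allowed by (1). Then $D=\Theta_L(k)$ and $\Lambda=O_L(\log D)$.

**Corollary 2 (Staircase).** For this feature map, let $\kappa=1/B$, $m\le L$ and $\frac1{m+1}<\beta<\frac1m$. For all sufficiently large $K$,

$$\Omega_L(D^{m/2})\le\frac{\mathcal R^\kappa(K,K^\beta)}{B\sqrt K}\le O_L\big(D^{m/2}\sqrt{\log D}\big).$$

**Remark 2.** The lower bounds use the budget only to bound the entropy of the board. If agents may choose when to speak, so that silence carries information, use the time-stamped board instead. Its entropy is $O(C\log(nKB))$, and Theorem 1 holds with this quantity in place of $C$.

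## 5 Outline of proofs

### 5.1 Proof sketch of Theorem 1

We merge the two teams of scouts into two players, Alice and Bob. We then replace their private data by independent draws from $\nu$. This leaves an ordinary bandit problem with $k^m$ arms. It remains to show that the replacement barely changes the law of the board.

For the rare family we use the next inequality. A *rectangle* is the product of a set of sequences $(X_e)_{e\le K}$ and a set of sequences $(Y_e)_{e\le K}$.

**Lemma 3.** Let $\nu$ be as in the rare family. For $e\le K$, let $0\le\lambda_e\le\lambda\le1/500$, and let $\gamma_e$ have uniform marginals and be supported on $x=y$. Put $\mu=\bigotimes_e((1-\lambda_e)\nu+\lambda_e\gamma_e)$. Every rectangle $R$ satisfies

$$\mu(R)\ge\nu^{\otimes K}(R)^{1+13\lambda}.$$

The inequality applies to each board separately, so adaptively chosen actions cause no difficulty. For the regular family, Lemma 2(b) lets us simulate an episode from one pair of correlated signs. We can then use a known result.

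**Lemma 4 ([10], inequality (10)).** Suppose Alice and Bob hold the two coordinates of independent pairs of uniform signs with correlation $\rho$. Let $P^\rho$ be the law of the transcript of any interactive protocol. Then $\mathrm{KL}(P^\rho\|P^0)\le\rho^2\,\mathsf H(P^\rho)$.

The full proof is in Appendix A.

### 5.2 Proof sketch of Theorem 2

The agents use messages only to construct features in which $v_\theta$ is nearly linear. They learn the coefficients from episode lengths.

Fix a horizon $H\ge2$. Let $Q^a_\theta$ be the law of the first $H$ states under action $a$, with the goal treated as absorbing. Define

$$h_a(\theta,\theta')=\big\|\sqrt{Q^a_\theta}-\sqrt{Q^a_{\theta'}}\big\|_2.$$

An episode is *reported* if every agent announces its arrival time, truncated after $H$. This reveals the first $H$ states using $O(n\log H)$ bits.

**Lemma 5.** Suppose $\theta$ lies in a known set $\Theta'\subseteq\Theta$. Let $\mathcal A'\subseteq\mathcal A$ and $0<\eta\le1$. Using $\widetilde O(D^4H^2/\eta^2)$ reported episodes with actions in $\mathcal A'$, the agents can find $\hat\theta\in\Theta'$ such that $\max_{a\in\mathcal A'}h_a(\theta,\hat\theta)\le\eta$ with probability at least $1-1/K$.

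**Lemma 6.** From $\hat\theta\in\Theta$ one can compute affine functions $A_a$ such that, for all $\theta\in\Theta$,
$$|\mathbb E^a_\theta\min(T,H)-A_a(\theta)|\le5H^2h_a(\theta,\hat\theta)^2.$$

The square produces the rate $K/C$. Such second-order remainders are familiar from doubly robust estimation [14].

The last ingredient is phased elimination with misspecified features [15], with confidence levels chosen as in [16]. Put $\varepsilon_j=B2^{-j}$.

**Lemma 7.** Suppose that in each phase $j\le J$, a routine plays at most $M_j$ episodes with active actions and returns vectors $f_a\in\mathbb R^N$. Suppose that, with probability at least $1-1/K$, some $\vartheta$ satisfies
$$|v_\theta(a)-\langle f_a,\vartheta\rangle|\le\varepsilon_j/(4\sqrt N)\quad\text{for all active }a.$$
Then elimination needs no further messages and has regret at most
$$c\Big(\frac{NB^2\Lambda}{\varepsilon_J}+K\varepsilon_J+\sum_{j\le J}M_j\varepsilon_j\Big).$$

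For regular instances, a degree-$m$ expansion replaces Lemma 6. The full proof is in Appendix B.

## 6 Discussion

On the network of [1], decentralization can raise regret by a factor exponential in the number of agents. This happens even though the optimal policy needs no communication to execute. Every improvement of the lower bound beyond $B\sqrt{D\Lambda K}$ disappears, for large $K$, once slightly more than $\sqrt K$ bits are allowed.

Our upper bounds use unit costs and Assumption 1, and they are not computationally efficient. We have not optimized $\Gamma$ or the exponent $n/4$. The staircase leaves a factor $\sqrt\Lambda$, which is logarithmic in $D$ on our instances but can be larger for other action sets.

# Appendix

## A Proof of Theorem 1

Fix an algorithm, one of the two families and a secret $u$.

**Reduction to two players.** Let $W$ contain the seed and the following independent variables for each episode $e$:

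- a uniform $U_e\in[0,1]$ and a uniform sign $\sigma_e$;
- the anchor's geometric delay, used if $z_e=-1$;
- in the regular family, the common label $x=y$ and the common signs $\alpha_t=\alpha'_t$ for $t>m$.

Once the drivers choose $a^e$, set $z_e=1$ exactly when $U_e\le(1+\zeta(a^e))/2$. Draw $(X_e,Y_e)$ from $\mu_{a^e,z_e}$, and recover

$$\alpha_1=\sigma_e\alpha_2\cdots\alpha_m,\qquad\alpha'_1=\sigma_ez_e\alpha'_2\cdots\alpha'_m.$$

Reveal each observation to its agent at the proper step. By Lemma 2, this generates the true process.

Alice simulates the first team from $W$, the board and $(X_e)_e$. Bob simulates the second team using $(Y_e)_e$. All other agents have histories determined by $W$ and the board, so both players can simulate them.

Given $W$, this is a deterministic two-party protocol whose transcript is the board $\Pi$. Under any input law, $\mathsf H(\Pi|W)\le C\ln2$. The pair $(W,\Pi)$ determines every $a^e$ and $z_e$.

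The inputs producing a board $\pi$ form a rectangle $R_\pi$. Since $a^e$ depends only on inputs from earlier episodes, the chain rule gives

$$\mathbb P_u(\Pi=\pi\mid W)=\Big(\bigotimes_e\mu_{a^e,z_e}\Big)(R_\pi). \tag{2}$$

Here $a^e,z_e$ are the values determined by $(W,\pi)$, and $\mathbb P_u$ denotes the true law of $(W,\Pi)$.

Let $\mathbb Q_u$ be the law of $(W,\Pi)$ when the inputs are instead independent draws from $\nu$. Then $\mathbb Q_u(\Pi=\pi|W)=\nu^{\otimes K}(R_\pi)$.

**The bandit step.** Suppose that

$$\Delta\le\tfrac12,\qquad\Delta^2\le\frac{k^m}{32K},\qquad\mathrm{TV}(\mathbb P_u,\mathbb Q_u)\le\tfrac18\ \text{ for all }u. \tag{3}$$

We use the argument of [17]. Let $N_u$ count the episodes with $(a^e_1,\dots,a^e_m)=u$. Under $\mathbb Q_u$, the actions follow a randomized bandit rule with feedback $z_e$. This rule does not depend on $u$, since $u$ and $U_e$ enter only through $z_e$.

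Let $\mathbb Q_0$ be the same experiment with fair signs $z_e$. On the record of actions and signs,

$$\mathrm{KL}(\mathbb Q_0\|\mathbb Q_u)=-\tfrac12\ln(1-\Delta^2)\,\mathbb E_{\mathbb Q_0}N_u\le\Delta^2\,\mathbb E_{\mathbb Q_0}N_u.$$

Since $\sum_uN_u=K$, the inequalities of Pinsker and Jensen yield

$$\frac1{k^m}\sum_u\frac{\mathbb E_{\mathbb P_u}N_u}K\le\frac1{k^m}+\sqrt{\frac{\Delta^2K}{2k^m}}+\frac18\le\frac34.$$

By Lemma 1, every episode not counted by $N_u$ has gap $B\Delta/4$. Hence some $u$ has regret at least

$$BK\Delta/16. \tag{4}$$

**Part (a).** Use the rare family with

$$\Delta=\min\Big\{\frac1{1000(C+1)},\sqrt{\frac{k^L}{32K}}\Big\}.$$

By Lemma 2(a), Lemma 3 applies to (2) with $\lambda=2\Delta$. Thus

$$\mathrm{KL}(\mathbb Q_u\|\mathbb P_u)\le26\Delta\,\mathbb E_{\mathbb Q_u}\ln\frac1{\nu^{\otimes K}(R_\Pi)}\le26\Delta C\ln2\le\frac1{32}.$$

Pinsker's inequality gives (3), and (4) proves the claim.

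**Part (b).** Use the regular family with $\epsilon^m=\Delta=\sqrt{k^m/(32K)}$. If $m=1$, then $K\ge k$, so $\epsilon\le1/2$. The inputs are empty, so $\mathbb P_u=\mathbb Q_u$ and (4) applies.

For $m\ge2$, put $\rho=2m\epsilon$. Since $\epsilon^2\le kK^{-1/m}$, the hypothesis gives $\rho^2(C+1)\le1/32$. In particular, $m\epsilon\le1/10$.

Give Alice and Bob a fresh pair of uniform signs $(\xi,\xi')$ for each episode. Both know the coefficients $c_S$ of Lemma 2(b) for the current $(a^e,z_e)$. Using extra public randomness, they choose each $S$ with probability $|c_S|/\rho$. If $S$ is chosen, they independently draw $X_e$ and $Y_e$ uniformly subject to

$$\prod_{t\in S}\alpha_t=\operatorname{sgn}(c_S)\xi,\qquad\prod_{t\in S}\alpha_t'=\xi'.$$

With the remaining probability they draw without constraints.

If $(\xi,\xi')$ has correlation $\rho$, the density given $S$ is $1+\rho\operatorname{sgn}(c_S)\prod_{t\in S}w_t$. Averaging over $S$ gives $\mu_{a^e,z_e}$. If the correlation is zero, the law is $\nu$. The two cases therefore generate $\mathbb P_u$ and $\mathbb Q_u$.

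Condition on $W$ and all auxiliary randomness. Lemma 4 and data processing give $\mathrm{KL}(\mathbb P_u\|\mathbb Q_u)\le\rho^2C\ln2\le1/32$. Hence (3) holds, and (4) completes the proof. ∎

## B Proof of Theorem 2

For a target $\varepsilon>0$, take the largest $J\ge1$ with $\varepsilon_J\ge\varepsilon$, so that $\varepsilon_J<2\varepsilon$. If there is no such $J$, any constant action already has regret at most $KB\le2K\varepsilon$.

**Part (a).** For $C=0$, apply Lemma 7 with the standard basis of $\mathbb R^{|\mathcal A|}$ as features, $M_j=0$ and $\varepsilon=B\sqrt{|\mathcal A|\Lambda/K}$.

For the second bound, let $N=D+1$. In phase $j$, set

$$\omega=\frac{\varepsilon_j}{4\sqrt N},\qquad H=\lceil2B\rceil\Big\lceil\log_2\frac{2B}\omega\Big\rceil,\qquad\eta^2=\frac\omega{10H^2}.$$

By Markov's inequality, an episode survives each block of $\lceil2B\rceil$ steps with conditional probability at most $1/2$. Therefore

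$$0\le v_\theta(a)-\mathbb E^a_\theta\min(T,H)\le B\Pr(T>H)\le\omega/2.$$

Run Lemma 5 on the active set, and let $f_a$ be the coefficient vector of $A_a$ from Lemma 6. With $\vartheta=(1,\theta)$, the total approximation error is at most $\omega$, as Lemma 7 requires.

For $\varepsilon_j\ge K^{-1/2}$, both the number of reported episodes and the number of bits are at most $\Gamma_0/\varepsilon_j$, where $\Gamma_0=\widetilde O(nD^{9/2}B^4)$. Choose

$$\varepsilon=\max\Big\{B\sqrt{N\Lambda/K},\ \frac{2\Gamma_0}{C+1}\Big\}.$$

The total number of bits is less than $2\Gamma_0/\varepsilon_J\le C+1$. Also $\sum_jM_j\varepsilon_j\le J\Gamma_0$, and $J=O(\log K)$. Lemma 7 gives the result.

**Part (b).** The case $m=1$ follows from (a). For $m\ge2$, choose $\beta'$ with $1/(m+1)<\beta'<\min\{\beta,1/2\}$.

Run Lemma 5 once, with $\Theta'=\Theta^\kappa$, all actions, $H=n+1$ and $\eta=K^{-\beta'/2}$. This uses $o(K^\beta)$ bits and costs $o(\sqrt K)$ regret. Its failure contributes at most $B$ to the regret, so suppose it succeeds.

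Fix $a$, and let $\mathcal S_a$ be the set of non-goal states reachable under $\theta$ and $a$. Every step of a shortest path moves some agent to $g$. Each state of $\mathcal S_a$ is therefore occupied at some time $t\le n$ with probability at least $\kappa^n$.

By (6) below, the transition rows of $\theta$ and $\hat\theta$ at such a state have Hellinger distance at most $2\kappa^{-n/2}\eta$. For large $K$ this is less than $\sqrt\kappa$, so regularity forces the rows to have equal supports. Thus $\mathcal S_a$ is also the reachable set under $\hat\theta$, and the agents know it.

Restrict the two kernels to $\mathcal S_a$, obtaining matrices $P,\hat P$ and value vectors $V,\hat V$. Put $E=(I-\hat P)^{-1}(P-\hat P)$. The inverse is nonnegative with row sums at most $B$, so $\|E\|_\infty\le4B\kappa^{-n/2}\eta$. The Bellman equations give $V=\hat V+EV$. Iterating,

$$V=\sum_{i=0}^mE^i\hat V+E^{m+1}V.$$

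The sum is a known polynomial of degree at most $m$ in $\theta$. The remainder is $O(\eta^{m+1})=o(K^{-1/2})$, uniformly over $\Theta^\kappa$.

Let $f_a$ list the $N=\binom{D+m}m$ coefficients of this polynomial at the initial state. For large $K$, Lemma 7 applies with $M_j=0$ and $\varepsilon=B\sqrt{N\Lambda/K}$. This proves the claim. ∎

## C Proof of intermediate lemmas

### C.1 Proof of Lemma 1

The rules define probability distributions, and no agent returns to $s$. From any state, at most $L+2$ steps precede a possible delay of mean $B/2$. All values are therefore at most $B$, and the state with only the anchor at $s$ has value $B/2$.

Actions matter only in the initial state, so a constant policy is optimal. Given $a,x,y$, the $w_t$ are independent with means $\mathbf 1\{x=y\}\theta_{t,a_t}$. This gives $\zeta(a)$. The delay occurs with probability $(1-\zeta(a))/2$. ∎

### C.2 Proof of Lemma 2

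The vector $(\alpha_1,\dots,\alpha_m)$ is uniform and independent of $(x,y,w)$. The same is true of $(\alpha'_1,\dots,\alpha'_m)$. Since $(X,Y,z)$ is a function of $x,y,w,\alpha_2,\dots,\alpha_m$, the claim about $\sigma$ follows.

(a) Given $x\ne y$ and $z$, the vector $(w_2,\dots,w_m)$ is uniform, so $(X,Y)\sim\nu$. Given $x=y$ and $z$, the common label is uniform and independent of the signs, so both marginals are uniform.

The weight is $\lambda=\Pr(x=y|a,z)$. It is zero if $a=u$ and $z=-1$. Otherwise $\Pr(z|a)\ge1/2$, so $\lambda\le2\Delta$.

(b) Write $\epsilon_t=\theta_{t,a_t}\in\{0,\epsilon\}$. Substituting $w_1=zw_2\cdots w_m$, the density is

$$\frac{(1+\epsilon_1zw_2\cdots w_m)\prod_{t=2}^m(1+\epsilon_tw_t)}{1+z\zeta(a)}.$$

The constant term of the numerator equals the denominator. The other coefficients of the density have absolute sum at most $((1+\epsilon)^m-1)/(1-\epsilon^m)\le2m\epsilon$. ∎

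### C.3 Proof of Lemma 3

For $F\ge0$, let $\operatorname{Ent}(F)=\mathbb E[F\ln F]-\mathbb EF\ln\mathbb EF$. This functional is convex. It also satisfies $\operatorname{Var}(\sqrt F)\le\operatorname{Ent}(F)$. Indeed, after normalizing to $\mathbb EF=1$, Jensen's inequality gives $\operatorname{Ent}(F)\ge-2\ln\mathbb E\sqrt F\ge1-(\mathbb E\sqrt F)^2$.

**One coordinate.** Let $F(X,Y)=f(X)f'(Y)$ with $f,f'\ge0$. Let $\gamma$ be one of the $\gamma_e$, and let $\bar\mu\ge(1-\lambda)\nu$ be a probability measure. We claim that

$$\mathbb E_\nu F-\mathbb E_\gamma F\le\frac6{1-\lambda}\,\mathbb E_{\bar\mu}\big[\operatorname{Ent}_{\bar\mu}(F|Y)+\operatorname{Ent}_{\bar\mu}(F|X)\big]. \tag{5}$$

Draw $(X,Y)\sim\gamma$, with common label $x$. Draw $X',Y'$ uniformly subject to their labels and $x$ being all distinct. Each of $(X,Y')$, $(X',Y)$ and $(X',Y')$ has law $\nu$.

Let $G_{11},G_{10},G_{01},G_{00}$ be the values of $\sqrt F$ at $(X,Y)$, $(X,Y')$, $(X',Y)$, $(X',Y')$. The product form gives $G_{11}G_{00}=G_{10}G_{01}$. Hence

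$$\begin{aligned}\mathbb E_\nu F-\mathbb E_\gamma F&=\mathbb E[G_{10}^2+G_{01}^2-G_{00}^2-G_{11}^2]\\&=\mathbb E[(G_{10}-G_{01})^2-(G_{00}-G_{11})^2]\\&\le2\mathbb E(G_{10}-G_{00})^2+2\mathbb E(G_{01}-G_{00})^2.\end{aligned}$$

Given $Y'$, the pair $(X,X')$ is distributed as two independent draws from $\nu(\cdot|Y')$, conditioned to have different labels. That event has probability $2/3$. Therefore

$$\mathbb E(G_{10}-G_{00})^2\le3\,\mathbb E_\nu\operatorname{Var}_\nu(\sqrt F|Y).$$

The expected conditional variance equals $\min_b\mathbb E_\nu(\sqrt F-b(Y))^2$, where $b$ ranges over functions of $Y$. It is thus at most $(1-\lambda)^{-1}$ times the same quantity under $\bar\mu$. Bound variance by entropy and treat the other term symmetrically. This proves (5).

**All coordinates.** We may assume $\nu^{\otimes K}(R)>0$. For $t\in[0,1]$, let

$$\mu^t=\bigotimes_e\big((1-t\lambda_e)\nu+t\lambda_e\gamma_e\big),\qquad r(t)=\mu^t(R)>0.$$

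Unmarked expectations below are under $\mu^t$. Put $Z_e=(X_{<e},Y_{>e})$. For every value of $(X_e,Y_e)$, let $F_e$ be the probability of $R$ with coordinate $e$ set to that value, conditional on $Z_e$.

Given $Z_e$, the remaining variables $X_{>e}$ and $Y_{<e}$ are independent. Since $R$ is a rectangle, $F_e$ is a product function of $(X_e,Y_e)$. Differentiating and using (5),

$$\begin{aligned}-r'(t)&=\sum_e\lambda_e\,\mathbb E_{Z_e}[\mathbb E_\nu F_e-\mathbb E_{\gamma_e}F_e]\\&\le\frac{6\lambda}{1-\lambda}\sum_e\mathbb E\big[\operatorname{Ent}(F_e|Y_e,Z_e)+\operatorname{Ent}(F_e|X_e,Z_e)\big].\end{aligned}$$

Let $M_e=\mu^t(R|X_{\le e},Y_1,\dots,Y_K)$. The function $F_e$ is an average of $M_e$ over $Y_{<e}$, with weights that do not depend on $X_e$. By convexity,

$$\mathbb E\operatorname{Ent}(F_e|Y_e,Z_e)\le\mathbb E[M_e\ln M_e-M_{e-1}\ln M_{e-1}].$$

Since $M_K\in\{0,1\}$, these terms sum to $\mathbb E[M_0\ln(1/M_0)]\le r\ln(1/r)$. Exchanging the players and reversing the order of coordinates gives the same bound for the other sum. Consequently,

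$$\frac d{dt}\ln\frac1r\le\frac{12\lambda}{1-\lambda}\ln\frac1r.$$

Grönwall's inequality and $e^{12\lambda/(1-\lambda)}\le1+13\lambda$ finish the proof. ∎

### C.4 Proof of Lemma 5

**Two Hellinger inequalities.** Fix $a$ and $\theta'$. For $t<H$, let $h_t$ be the Hellinger distance between the two transition rows at the state visited at time $t$. Then

$$\mathbb E^a_\theta h_t^2\le4h_a(\theta,\theta')^2,\qquad h_a(\theta,\theta')^2\le H\sum_{t<H}\mathbb E^a_\theta h_t^2. \tag{6}$$

For the first, let $q,q'$ be the state laws at time $t$, and $P,P'$ the kernels. The distance from $q\otimes P$ to $q\otimes P'$ is $(\mathbb E^a_\theta h_t^2)^{1/2}$. By data processing, both laws are within $h_a(\theta,\theta')$ of $q'\otimes P'$.

For the second, consider the process that follows $\theta$ for its first $t$ transitions and $\theta'$ afterwards. Consecutive such processes are at distance $(\mathbb E^a_\theta h_t^2)^{1/2}$. Apply the triangle and Cauchy–Schwarz inequalities.

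**Estimation for one action.** Define $\|x\|=\max_{\mathbf s,a}\sum_{\mathbf s'}|\langle\phi(\mathbf s'|\mathbf s,a),x\rangle|$. After taking the quotient by its null space, this is a norm in dimension at most $D$. The set $\Theta'$ lies in its unit ball, so it contains a $\xi$-net of size at most $(3/\xi)^D$.

Report $M$ episodes with action $a$, and let $\tilde\theta$ maximize the likelihood over the net. Let $\theta^\circ$ be a net point within $\xi$ of $\theta$. The laws of the data under $\theta$ and $\theta^\circ$ differ by at most $MH\xi/2$ in total variation. Also $h_a(\theta,\theta^\circ)^2\le H\xi$.

Under $\theta^\circ$, a net point at $h_a$-distance above $r/2$ has at least the likelihood of $\theta^\circ$ with probability at most $e^{-Mr^2/8}$. This is Markov's inequality for the square root of the likelihood ratio.

Take $\xi=\delta/(MH)$ and a sufficiently large $M=O(Dr^{-2}\log(DH/(r\delta)))$. A union bound gives $h_a(\theta,\tilde\theta)\le r$ with probability at least $1-\delta$.

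**The procedure.** Put $r=\eta/(50DH)$, $I=\lceil2D\log_2(1/r)\rceil$ and $\delta=1/(KI)$. Start with all of $\Theta'$ as candidates, and repeat the following at most $I$ times.

1. Find $a\in\mathcal A'$ and two candidates at $h_a$-distance above $\eta$. If there are none, stop.
2. Compute $\tilde\theta$ for this action.
3. Delete every candidate at $h_a$-distance above $r$ from $\tilde\theta$.

Return any remaining candidate, or any point of $\Theta'$ if none remains. This uses at most $IM=\widetilde O(D^4H^2/\eta^2)$ episodes.

With probability at least $1-1/K$, every estimate succeeds and $\theta$ is never deleted. It suffices to show that the procedure then completes fewer than $I$ rounds.

**Number of rounds.** Let $\psi(p,y)=y^2/(p+|y|)$, with $0/0=0$, and define

$$\Psi_a(x)=\sum_{t<H}\mathbb E^a_\theta\sum_{\mathbf s'}\psi\big(\mathbb P_\theta(\mathbf s'|\mathbf s_t,a),\langle\phi(\mathbf s'|\mathbf s_t,a),x\rangle\big).$$

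This function is even and convex. It satisfies $\Psi_a(x)\le H\|x\|$, and $\Psi_a(bx)\le b^2\Psi_a(x)$ for $b\ge1$.

For $p,q\ge0$, the quantity $(\sqrt p+\sqrt q)^2$ lies between $\frac12(p+|q-p|)$ and $4(p+|q-p|)$. Hence $(\sqrt p-\sqrt q)^2$ lies between $\frac14\psi(p,q-p)$ and $2\psi(p,q-p)$. Together with (6), this gives

$$\frac{h_a(\theta,\theta')^2}{2H}\le\Psi_a(\theta'-\theta)\le16H\,h_a(\theta,\theta')^2.$$

Let $a^j$ be the action of round $j$, and put $\tau=64Hr^2$. Define symmetric convex bodies

$$\mathcal K_0=\{\|x\|\le2\},\qquad\mathcal K_j=\mathcal K_{j-1}\cap\{\Psi_{a^j}\le\tau\}.$$

A candidate $\theta'$ surviving $j$ rounds is within $2r$ of $\theta$ for each action played so far. Thus $\theta'-\theta\in\mathcal K_j$.

One of the two candidates triggering round $j$ is more than $\eta/2$ from $\theta$. Its difference $x_j$ from $\theta$ lies in $\mathcal K_{j-1}$ and satisfies

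$$\Psi_{a^j}(x_j)>\eta^2/(8H)>4D^2\tau.$$

Hence $x_j/(2D)\notin\mathcal K_j$. By separation and symmetry, some linear functional $\Phi$ has $\Phi(x_j)=1$ and $|\Phi|\le1/(2D)$ on $\mathcal K_j$.

Let $S(t)$ be the volume of the section $\mathcal K_{j-1}\cap\{\Phi=t\}$, normalized so that $\int S=\operatorname{vol}\mathcal K_{j-1}$. By Brunn's theorem, the central section of a symmetric convex body is the largest of its parallel sections. So $\operatorname{vol}\mathcal K_j\le S(0)/D$.

The two cones over the central section with apexes $\pm x_j$ show that $\operatorname{vol}\mathcal K_{j-1}\ge2S(0)/D$. Each round therefore at least halves the volume.

Every $\mathcal K_j$ contains $\{\|x\|\le64r^2\}$. The number of rounds is thus at most $D\log_2(1/(32r^2))<I$. ∎

### C.5 Proof of Lemma 6

Let $\hat V_t(\mathbf s)\in[0,H]$ be the expected number of non-goal states at times $t,\dots,H$, starting from $\mathbf s$ at time $t$ under $\hat\theta$ and $a$. Define

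$$Z=\sum_{t<H}\sum_{\mathbf s'}\langle\phi(\mathbf s'|\mathbf s_t,a),\theta-\hat\theta\rangle\,\hat V_{t+1}(\mathbf s').$$

Telescoping the Bellman equations gives $\mathbb E^a_\theta\min(T,H)=\hat V_1(\mathbf s_1)+\mathbb E^a_\theta Z$. Set $A_a(\theta)=\hat V_1(\mathbf s_1)+\mathbb E^a_{\hat\theta}Z$, which is affine in $\theta$.

Write $h=h_a(\theta,\hat\theta)$. The $t$-th term of $Z$ is at most $H\min(1,h_t)$ in absolute value. Thus $|Z|\le H^2$, and (6) gives $(\mathbb E^a_\theta Z^2)^{1/2}\le2H^2h$.

The trajectory laws $Q=Q^a_\theta$ and $\hat Q=Q^a_{\hat\theta}$ satisfy

$$Q-\hat Q=2\sqrt Q\big(\sqrt Q-\sqrt{\hat Q}\big)-\big(\sqrt Q-\sqrt{\hat Q}\big)^2.$$

By Cauchy–Schwarz, $|\mathbb E^a_\theta Z-\mathbb E^a_{\hat\theta}Z|\le2h\cdot2H^2h+H^2h^2=5H^2h^2$. ∎

### C.6 Proof of Lemma 7

Initially all actions are active. In phase $j$, first run the routine. By the Kiefer–Wolfowitz theorem [18], there is a distribution $\pi$ on the active actions such that $\Sigma=\sum_a\pi(a)f_af_a^\top$ has their feature span as its range, and $f_a^\top\Sigma^+f_a\le N$ for every active $a$.

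In each further episode of the phase, draw $a'\sim\pi$ from the shared seed, play it and observe $T$. Every agent computes

$$Z_a=f_a^\top\Sigma^+f_{a'}\,T.$$

Since $\mathbb E(f_a^\top\Sigma^+f_{a'})^2\le N$, the approximation hypothesis gives

$$|\mathbb EZ_a-v_\theta(a)|\le(1+\sqrt N)\frac{\varepsilon_j}{4\sqrt N}\le\frac{\varepsilon_j}2.$$

The inequality $T^2\le2\sum_{t\le T}(T-t+1)$ and Assumption 1 give $\mathbb E[T^2|a']\le2B^2$. Hence $\mathbb EZ_a^2\le2NB^2$.

Use the median-of-means estimator with

$$O\big(NB^2\varepsilon_j^{-2}(\Lambda+J-j)\big)$$

episodes. It estimates all active values within $\varepsilon_j$, except with probability at most $4^{j-J}$. Keep the actions whose estimates are within $2\varepsilon_j$ of the smallest. After phase $J$, play any survivor. Stop whenever $K$ episodes have been played.

The regret is the expected sum of the gaps of the actions played. As long as all phases succeed, an optimal action survives. Gaps are then at most $8\varepsilon_j$ during phase $j$, and at most $4\varepsilon_J$ afterwards. These episodes contribute at most

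$$c\sum_{j\le J}\Big(\frac{NB^2(\Lambda+J-j)}{\varepsilon_j}+M_j\varepsilon_j\Big)+4K\varepsilon_J.$$

A first failure in phase $j$ has probability at most $4^{j-J}+1/K$ and costs at most $8K\varepsilon_j$. Failures therefore contribute at most $16K\varepsilon_J+8B$ in total. Summing the geometric series and using $B\le NB^2\Lambda/\varepsilon_J$ proves the lemma. ∎
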